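# End-to-End Fairness in Two-Stage Recommender Systems: Optimal Sample Complexity for Regular Rankers and Short Click Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

A first stage that retrieves enough relevant items from every group can still leave a group without exposure, because the groups compete for positions in the final ranking. We study how to choose per-group candidate thresholds from biased click logs so that, *after* the second stage, every group reaches its target of relevant exposure and no group holds a clearly superfluous candidate. We assume disjoint groups, known positive propensities, and a *regular* second stage, in which more candidates from one group never increase the exposure of another group's items. Sorting by any item score is regular.

We give a selection rule that, if the targets are feasible with relative slack $\varepsilon$, succeeds with probability $1-\alpha$ from $O(\chi M\varepsilon^{-2}\ln(B/\alpha))$ logged requests. Here $B$ is the largest allowed candidate-set size, and $M$ bounds one request's propensity-weighted feedback relative to the target. The parameter $\chi$ bounds the length of a chain of groups that are clicked in the same request and can displace one another. It is at most the number of clicks per request, whereas a union bound over policies pays linearly in the number of groups.

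We prove a matching worst-case lower bound of $\Omega(\chi M\varepsilon^{-2}\ln B)$ over regular second stages, for $\varepsilon\le 1/6$, $M\ge2$, and $\chi$ up to a constant multiple of $\ln B/\ln(\varepsilon^{-1}\ln B)$.

## 1 Introduction

Large recommender systems first retrieve a small set of candidates and then rank them with a more expensive model. Wang and Joachims [19] observed that the first stage can discard so much of a group that no second stage can treat it fairly. They retrieve the top $t_g$ items of each group $g$, and they use click logs to choose $t_g$ just large enough for the group to have a target expected number of relevant candidates.

The providers of items, however, care about what users see. A relevant candidate that is never shown is worth nothing to them. In [19], the link between candidates and final exposure is left to the judgment of whoever sets the targets. We ask for a guarantee on the final ranking itself.

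This changes the statistical problem. Enlarging one group's candidate set pushes other groups down the ranking. Those groups then need more candidates, which displace further groups. The thresholds must therefore be chosen jointly, from a set that is exponential in the number of groups. The union rule of [19], applied to this set, needs a sample size that grows linearly with the number of groups. Their monotone rule does not apply, since a group's utility is no longer an increasing function of one threshold.

The underlying difficulty is overfitting across groups. The threshold chosen for one group depends on the logged requests, and it determines the point at which another group is evaluated on those same requests.

**Contributions.** For disjoint groups, known positive propensities and regular second stages, we determine what this overfitting costs.

- We propose the *antichain rule*. In each logged request it keeps the clicks of a random set of groups that cannot displace one another, and it then raises thresholds until all estimated targets are met. With $O(\chi M\varepsilon^{-2}\ln(B/\alpha))$ requests, any output is fair to all groups and has no superfluous candidate, with probability $1-\alpha$. If some policy meets the targets with slack $\varepsilon$, the rule does return a policy, and it is no larger in any group (Theorem 4.5).
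- We show that no rule does better in the worst case over regular second stages, up to an absolute constant, when $\varepsilon\le1/6$, $M\ge2$ and $\chi\ln(\varepsilon^{-1}\ln B)\le c_0\ln B$ (Theorem 4.6). In this range, discarding all but a $1/\chi$ fraction of the feedback is minimax optimal.
- We show that without regularity, the linear cost of the union bound is unavoidable even with one click per request (Proposition 4.8).

The selected policy is an ordinary threshold policy, so serving is unchanged. The paper is theoretical and reports no experiments.

## 2 Further Related Work

Fairness of exposure in a single ranking stage is formalized in [16]. Interactions between stages are studied in [7, 20], and FairSync [21] enforces minimum group exposure within the retrieval stage.

Risk-controlling prediction sets [2] calibrate one monotone threshold. Learn-then-test [1] and Pareto testing [13] give valid selection among general parameter vectors through multiple testing, and Xu et al. [22] calibrate one threshold for each of two stages. The closest structure to ours is in MultiRisk [10], where each threshold affects the risks that come later in a priority order. It controls the risks in expectation over the calibration data, with tightness constants defined recursively along that order. We allow cyclic competition, give simultaneous high-probability guarantees, and prove a matching lower bound. For the related problem of learning market prices, Hsu et al. [8] use uniform convergence and pay linearly in the number of goods.

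Several ingredients are classical. The least feasible vector and the ascending procedure that finds it come from monotone fixed-point theory [18], and they appear in auctions [11] and power control [23]. We also use inverse propensity weighting [9], Mirsky's antichain partition [14], Poisson splitting [12] and medians of means [15].

The lower bound follows the plan of lower bounds in adaptive data analysis [4, 6, 17]: detect the samples that an answer relied on [5], and make them useless afterwards. In those works an interactive analyst hides future queries. Here the rule can evaluate every policy on its log before it commits to anything, and the dependence between groups must be monotone. Appendix A handles the first obstacle with a reflection symmetry and the second with a convex decoder.

## 3 Fairness After the Second Stage

We follow the request model of [19]. The items are partitioned into a set $\mathcal G$ of $G$ groups. Each request is an independent draw of a query $q$ and a binary relevance vector $(r^j)_j$ from an unknown distribution. Relevances may be arbitrarily dependent.

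A fixed relevance model, of any quality, orders the items of each group for each query. The threshold policy
$$\mathbf t\in\mathcal T=\prod_{g\in\mathcal G}\{0,\dots,t_g^{\max}\}$$
retrieves the top $t_g$ items of each group $g$. We assume $t_g^{\max}\ge1$ and write $B=\sum_g t_g^{\max}$. Vectors are compared coordinatewise, and $\mathbf 1_g$ is the $g$-th unit vector.

The second stage is fixed and known. It gives item $j$ an expected exposure $e^j(q,\mathbf t)\in[0,1]$, which is zero unless $j$ is a candidate. The *relevant exposure* of group $g$ is
$$U_g(\mathbf t)=\mathbb E\Big[\sum_{j\in g}e^j(q,\mathbf t)\,r^j\Big].$$
Giving every candidate exposure one recovers the objective of [19].

**Assumption 3.1 (regularity).** For every query $q$, item $j\in g$ and group $h\ne g$, the exposure $e^j(q,\mathbf t)$ is non-increasing in $t_h$.

The name comes from choice theory [3]. The assumption holds whenever candidates are sorted by a score that depends on the query, the item and independent noise, and exposure is non-increasing in position. This includes Plackett–Luce rankers and additive group boosts. We do not assume that $U_g$ increases with $t_g$, since a new irrelevant candidate can outrank a relevant one from its own group.

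Fix targets $U_g^\star>0$ and a tolerance $\varepsilon\in(0,1]$. We call a policy $\mathbf t$

- **fair** if $U_g(\mathbf t)\ge U_g^\star$ for every $g$;
- **lean** if $U_g(\mathbf t-\mathbf 1_g)<(1+\varepsilon)U_g^\star$ for every $g$ with $t_g>0$.

These are the end-to-end versions of the guarantee and the near-optimality property in [19]. Together they make relevant exposure proportional to the targets, up to the factor $1+\varepsilon$ and the contribution of one candidate per group.

**Assumption 3.2 (feasibility).** Some $\mathbf t\in\mathcal T$ has $U_g(\mathbf t)\ge(1+\varepsilon)U_g^\star$ for every $g$.

Finally, we record which groups can affect which. Let $\preceq$ be a known reflexive and transitive relation on $\mathcal G$ such that the exposures of the items of $g$ depend on $\mathbf t$ only through $(t_h)_{h\preceq g}$. We read $h\preceq g$ as "$h$ can displace $g$". The complete relation is always a valid choice. A *chain* is a set of pairwise comparable groups, and an *antichain* is a set of pairwise incomparable groups. We write $\mathcal A(g)=\{h\neq g:h\preceq g\}$.

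## 4 A Fair and Sample-Optimal Threshold Selection Rule

We first analyze the rule for abstract estimates with three properties. We then build such estimates from user feedback. Last, we show that the resulting sample size cannot be improved.

### 4.1 Threshold Selection Rule

Call functions $(F_g)_{g\in\mathcal G}$ on $\mathcal T$ *regular* if each $F_g$ is non-increasing in $t_h$ for every $h\ne g$. Given levels $a_g$, call $\mathbf t$ *feasible* if $F_g(\mathbf t)\ge a_g$ for all $g$.

The *ascent* starts at $\mathbf t=\mathbf 0$. While some group has $F_g(\mathbf t)<a_g$, it increases that $t_g$ by one. It abstains if this would exceed $t_g^{\max}$. It takes at most $B$ steps.

**Lemma 4.1.** *For regular functions, if a feasible vector exists, then there is a least one and the ascent returns it. Otherwise the ascent abstains.*

*Proof.* Let $\mathbf t'$ be feasible and suppose the current vector satisfies $\mathbf t\le\mathbf t'$. If $t_g=t'_g$, then $F_g(\mathbf t)\ge F_g(\mathbf t')\ge a_g$, so $g$ is not raised. The ascent therefore stays below every feasible vector. It returns only feasible vectors. ∎

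Under Assumptions 3.1 and 3.2, there is thus a least policy $\mathbf t^\varepsilon$ that meets all targets with slack $\varepsilon$. It has the smallest candidate set in every group among such policies.

Our rule runs the ascent on estimates $\hat U_g$ with levels $a_g=(1+\varepsilon/2)U_g^\star$. Denote its output by $\hat{\mathbf t}$. Say that $\hat U_g$ *errs at* $\mathbf t$ if
$$U_g(\mathbf t)<U_g^\star\ \text{ and }\ \hat U_g(\mathbf t)\ge a_g,\qquad\text{or}\qquad U_g(\mathbf t)\ge(1+\varepsilon)U^\star_g\ \text{ and }\ \hat U_g(\mathbf t)<a_g .$$
We require three properties.

- **(E1)** The estimates are regular, and $\hat U_g$ depends only on $(t_h)_{h\preceq g}$.
- **(E2)** For each fixed $g$ and $\mathbf t$, $\hat U_g$ errs at $\mathbf t$ with probability at most $\beta$.
- **(E3)** For each $g$, the random function $\hat U_g$ is independent of $(\hat U_h)_{h\in\mathcal A(g)}$.

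The output can be any of exponentially many vectors. The next lemma shows that, from the viewpoint of one group, it lies on a short curve that does not depend on that group's estimate.

Fix $g$ and $s\in\{0,\dots,t_g^{\max}\}$. Set $t_g=s$, and set the coordinates outside $\mathcal A(g)\cup\{g\}$ to zero. Let $\Gamma_g(s)$ be the least such vector with $\hat U_h\ge a_h$ for all $h\in\mathcal A(g)$. By Lemma 4.1 applied to the coordinates in $\mathcal A(g)$, it is defined whenever some such vector exists.

**Lemma 4.2.** *Assume (E1). If the rule returns $\hat{\mathbf t}$, then for every $g$ the vector $\Gamma_g(\hat t_g)$ is defined and agrees with $\hat{\mathbf t}$ on $\mathcal A(g)\cup\{g\}$.*

*Proof.* By transitivity, the estimates of the groups in $\mathcal A(g)$ depend only on coordinates in $\mathcal A(g)\cup\{g\}$. The restriction of $\hat{\mathbf t}$ to these coordinates satisfies their constraints. Hence $\Gamma_g(\hat t_g)$ is defined and is at most $\hat{\mathbf t}$.

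Let $\mathbf t'$ equal $\Gamma_g(\hat t_g)$ on $\mathcal A(g)$ and $\hat{\mathbf t}$ elsewhere. The groups in $\mathcal A(g)$ are satisfied at $\mathbf t'$ by definition. Every other group, including $g$, keeps its own threshold while no other threshold increases, so it remains satisfied. Thus $\mathbf t'\le\hat{\mathbf t}$ is feasible. Since $\hat{\mathbf t}$ is least, $\mathbf t'=\hat{\mathbf t}$. ∎

**Theorem 4.3.** *Under Assumption 3.1 and (E1)–(E3), the following hold together with probability at least $1-4B\beta$.*

1. *If the rule returns $\hat{\mathbf t}$, then $\hat{\mathbf t}$ is fair and lean.*
2. *If Assumption 3.2 holds, then the rule does not abstain and $\hat{\mathbf t}\le\mathbf t^\varepsilon$.*

*Proof.* For each $g$, consider the points $\Gamma_g(s)$ for $s\ge0$, the points $\Gamma_g(s)-\mathbf 1_g$ for $s\ge1$, and $\mathbf t^\varepsilon$, whenever they are defined. By (E3) they are independent of $\hat U_g$. So by (E2), $\hat U_g$ errs at each of them with probability at most $\beta$. Over all groups there are at most $2B+2G\le4B$ such points. Suppose that no error occurs at any of them.

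By Lemma 4.2, $U_g$ and $\hat U_g$ take the same values at $\hat{\mathbf t}$ as at $\Gamma_g(\hat t_g)$. Since $\hat U_g(\hat{\mathbf t})\ge a_g$, we get $U_g(\hat{\mathbf t})\ge U_g^\star$.

If $\hat t_g>0$, then $\hat{\mathbf t}-\mathbf 1_g$ is infeasible. By regularity, only the constraint of $g$ can fail there, so $\hat U_g(\hat{\mathbf t}-\mathbf 1_g)<a_g$. Since there is no error at $\Gamma_g(\hat t_g)-\mathbf 1_g$, we get $U_g(\hat{\mathbf t}-\mathbf 1_g)<(1+\varepsilon)U_g^\star$.

Finally, the absence of errors at $\mathbf t^\varepsilon$ makes it feasible for the estimates. Lemma 4.1 then gives the second claim. ∎

### 4.2 Estimates from User Feedback

We use the feedback model of [9, 19]. The log holds $m$ independent and identically distributed requests. The click on item $j$ is $c^j=o^jr^j$, where $o^j$ indicates that the user observed the item. Its propensity is $p^j=\Pr(o^j=1\mid q,r)$. Observations of different items may be dependent.

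**Assumption 4.4.** The propensities of the top $t_g^{\max}$ items of every group are known and positive.

For one logged request, define
$$Z_g(\mathbf t)=\sum_{j\in g}e^j(q,\mathbf t)\,\frac{c^j}{p^j},$$
where the sum runs over those items. Then $\mathbb E Z_g(\mathbf t)=U_g(\mathbf t)$, and the functions $Z_g$ satisfy (E1). Their averages need not satisfy (E3), because one request can have clicks in several groups.

Let $K$ be the size of the largest chain among the groups clicked in the request. These groups can be split into $K$ antichains, as follows [14]. Break ties between mutually related groups by a fixed order, which gives a strict partial order with the same comparable pairs. Then put two clicked groups in the same class if the longest chains of clicked groups ending at them have equal size.

> **Algorithm 1: The antichain rule**
>
> **Input:** the log, the second stage, $\preceq$, $(U_g^\star)_g$, $\varepsilon$, $\alpha$, and a number $V\ge1$.
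>
> 1. Let $\lambda=32V/\varepsilon^2$, and let $J$ be the least odd integer with $J\ge8\ln(8B/\alpha)$.
> 2. Draw $J$ independent $\mathrm{Poisson}(\lambda)$ block sizes and cut the log into consecutive blocks of these sizes. Abstain if the log is too short.
> 3. For each request with a click, keep one of its $K$ antichains, chosen uniformly. Set $Y_g=KZ_g$ if $g$ is kept, and $Y_g=0$ otherwise.
> 4. Let $\hat U_g(\mathbf t)$ be the median, over blocks, of $\lambda^{-1}\sum_{\text{block}}Y_g(\mathbf t)$.
> 5. Return the result of the ascent with levels $(1+\varepsilon/2)U_g^\star$.

**Theorem 4.5.** *Let $\alpha\in(0,1)$. Suppose Assumptions 3.1 and 4.4 hold, and that*
$$\mathbb E\big[K\,Z_g(\mathbf t)^2\big]\le V\,U_g^\star\,U_g(\mathbf t)\qquad\text{for all }g,\mathbf t. \tag{1}$$
*If $m\ge 64JV/\varepsilon^2$, then Algorithm 1 satisfies both conclusions of Theorem 4.3 with probability at least $1-\alpha$.*

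*In particular, suppose that $K\le\chi$ and $Z_g(\mathbf t)\le MU_g^\star$ always, with $\chi,M\ge1$. Then (1) holds with $V=\chi M$, and $m=O(\chi M\varepsilon^{-2}\ln(B/\alpha))$ suffices for $\alpha\le 1/2$.*

*Proof.* The total block size is Poisson with mean $J\lambda\le m/2$. It exceeds $m$ with probability at most $e^{-J\lambda/3}\le\alpha/2$. At this cost we may analyze the algorithm on an infinite log.

*(E1)* is preserved by nonnegative combinations and by medians.

*(E2).* We have $\mathbb EY_g=U_g$ and $\mathbb EY_g^2=\mathbb E[KZ_g^2]$. Put $u=U_g(\mathbf t)/U_g^\star$. One block's estimate, divided by $U_g^\star$, is a Poisson sum with mean $u$ and variance at most $Vu/\lambda$. If $u<1$ or $u\ge1+\varepsilon$, Chebyshev's inequality bounds the probability that it falls on the wrong side of $1+\varepsilon/2$ by
$$\frac{Vu}{\lambda\,(u-1-\varepsilon/2)^2}\le\frac{8V}{\lambda\varepsilon^2}=\frac14 .$$
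By Hoeffding's inequality, the median errs with probability at most $\beta=e^{-J/8}\le\alpha/(8B)$.

*(E3).* Fix $g$ and split each block into the requests that keep $g$ and the rest. Since the block size is Poisson, the two parts are independent [12]. The function $\hat U_g$ uses only the first part. A request that keeps $g$ keeps no group of $\mathcal A(g)$, so $(\hat U_h)_{h\in\mathcal A(g)}$ uses only the second part.

Theorem 4.3 now applies, with $4B\beta\le\alpha/2$. ∎

Condition (1) tolerates occasional requests with many clicks. For example, consider the position-based model, in which observations are independent given the request. Suppose that $p^j\ge\gamma$, $\sum_jp^j\le\Lambda$ and $\sum_je^j\le E$. Conditioning on two observed items gives $\mathbb E[KZ_g^2]\le(2+\Lambda)\,\mathbb E Z_g^2$. Also $\mathbb EZ_g^2\le(\gamma^{-1}+E)\,U_g$. So (1) holds for any
$$V\ge(2+\Lambda)(\gamma^{-1}+E)/\min_gU_g^\star .$$
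With propensities $1/\text{rank}$ on a single list, $\Lambda$ is logarithmic in the list length.

### 4.3 Optimality of the Sample Size

Algorithm 1 may discard most of its clicks, which suggests that the factor $\chi$ could be removed. It cannot.

**Theorem 4.6.** *There is an absolute constant $c_0>0$ with the following property. Let $0<\varepsilon\le1/6$ and $M\ge2$, and let $\chi\ge1$ and $B\ge3$ be integers with*
$$\chi\,\ln(\varepsilon^{-1}\ln B)\le c_0\ln B. \tag{2}$$
*There are a regular second stage with $\sum_gt_g^{\max}\le B$, targets, and a family of request distributions for which Assumption 3.2 holds, all propensities equal one, $K\le\chi$ and $Z_g\le MU_g^\star$. Any rule that returns a fair and lean policy with probability at least $2/3$ on every distribution in the family needs*
$$m\ge c_0\,\chi M\varepsilon^{-2}\ln B .$$

The proof is in Appendix A. It arranges the groups in tiers, each of which can displace only later ones. Fair and lean thresholds in one tier encode an accurate estimate of a hidden vector. Such an estimate must rely on about $\varepsilon^{-2}\ln B$ informative requests. The construction recognizes these requests from the thresholds, and they carry no information about the later tiers.

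Let $m^\star(B,\chi,M,\varepsilon)$ be the least sample size at which some rule returns a fair and lean policy with probability at least $2/3$ on every admissible instance. An instance is admissible if it satisfies Assumptions 3.1, 3.2 and 4.4 and has $\sum_g t_g^{\max}\le B$, $K\le\chi$ and $Z_g\le MU_g^\star$. Theorems 4.5 and 4.6 give our main result.

**Corollary 4.7.** *In the parameter range of Theorem 4.6, with absolute constants,*
$$m^\star(B,\chi,M,\varepsilon)=\Theta\!\left(\frac{\chi\,M\ln B}{\varepsilon^2}\right).$$

Auditing one given policy involves only $2G$ utilities, so $O(M\varepsilon^{-2}\ln B)$ requests suffice for it. In this range, $\chi$ is therefore the extra factor paid for finding a policy. Taking the largest $\chi$ allowed by (2) shows that regular second stages can require
$$\Omega\!\left(\frac{M\ln^2B}{\varepsilon^2\ln(\varepsilon^{-1}\ln B)}\right)$$
requests, even with full relevance labels.

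Regularity is essential to Theorem 4.5. The next proposition is proved in Appendix B.

**Proposition 4.8.** *Let $\varepsilon\le1/6$, $G,T\ge2$ and $M\ge2G$. There is a non-regular second stage with all $t_g^{\max}=T$, and a family of distributions satisfying Assumptions 3.2 and 4.4, with at most one click per request and $Z_g\le MU_g^\star$. Any rule that returns a fair policy with probability at least $2/3$ on the whole family needs*
$$m\ge\frac{M}{18\varepsilon^2}\Big(\tfrac23(G-1)\ln T-\ln2\Big).$$

## 5 Conclusion

For disjoint groups, known positive propensities and a regular second stage, first-stage thresholds can be chosen with a distribution-free guarantee on the final ranking. The sample size depends on the chains of competing groups clicked within one request. For fixed $\chi$ and $M$, it is only logarithmic in the number of groups and candidates, and in the range of Theorem 4.6 it is optimal in all four parameters.

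The lower bound has three limits. It uses a constructed regular second stage, so it does not show that the factor $\chi$ is needed for rankers that sort by score. It uses leanness, so it does not cover rules that only promise fairness and $\hat{\mathbf t}\le\mathbf t^\varepsilon$. Finally, we do not determine the optimal rate for chains longer than (2) allows.

## A Proof of Theorem 4.6

All norms are Euclidean. Set
$$D=\lceil\chi/2\rceil,\quad L=\lfloor\tfrac14\ln B\rfloor,\quad H=\lceil DL/\varepsilon^2\rceil,\quad d=LH^4,\quad W=6d,\quad Q=9d^3,$$
$$\tau=\frac{12\varepsilon}{\sqrt d},\qquad \eta=\frac{73\varepsilon}{\sqrt L},\qquad \Delta=\frac1{12H},\qquad b=\frac1{8\eta^2},\qquad \rho=\frac2M .$$
Condition (2) gives $\ln B\ge\chi/c_0$. So for small $c_0$ the integer $L$ is large, and
$$\eta\le\tfrac14,\qquad Db+1\le H,\qquad \frac1d\le\min(\tau,\Delta),\qquad \frac{D}{d\Delta^2}\le\frac\varepsilon2,\qquad \frac{H^2}{d}\le\frac1{100}. \tag{3}$$

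Split the coordinates of $\mathbb R^d$ into $d/L$ blocks of size $L$. Let $\mathcal V$ be the union of $1/2$-nets of the unit spheres of these blocks, each with at most $5^L$ points. Every $w\in\mathbb R^d$ has a block of norm at least $\sqrt{L/d}\,\|w\|$. Hence
$$|\mathcal V|\le d\,5^L,\qquad \max_{v\in\mathcal V}\langle v,w\rangle\ge\tfrac12\sqrt{L/d}\,\|w\|. \tag{4}$$

### A.1 Groups and Labels

There are $2D-1\le\chi$ tiers. Round $r\in\{1,\dots,D\}$ consists of tier $2r-1$ and, if $r<D$, tier $2r$. An odd tier has one group for each $v\in\mathcal V$. An even tier has a single group. The groups of tier $k$ have $t_g^{\max}=WQ^{k-1}$, so
$$\sum_gt_g^{\max}\le(2D-1)\,d\,5^L\,WQ^{2D-2}\le5^LQ^{2D}\le B .$$
The last step uses $5^L\le\sqrt B$, the bound $\ln Q=O(\ln(\varepsilon^{-1}\ln B))$, and (2).

Given $\mathbf t$, we assign to each tier $k$ a *label* and an integer $\pi_k\in\{0,\dots,Q-1\}$. We put $\Pi_0=0$ and $\Pi_k=Q\Pi_{k-1}+\pi_k$. For a group $g$ in tier $k$, let $z_g$ be $t_g-W\Pi_{k-1}$ clipped to $[0,W]$, and let
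$$x_g=z_g/d-3\in[-3,3].$$

In an even tier, the label and $\pi_k$ both equal $z_g$.

In an odd tier, index the groups by $v$ and form the closed convex set
$$C=\{w\in\mathbb R^d:\langle v,w\rangle\le x_v+\tau\ \text{ for all }v\in\mathcal V\}.$$
Let $p_0=0$, and let $p_\ell$ be the $\ell$-th standard basis vector divided by $d$. Define
$$S_\ell=\big\lfloor d^2\min\{\operatorname{dist}^2(p_\ell,C),4\}\big\rfloor,\qquad \ell=0,\dots,d,$$
where the distance to the empty set is infinite. The label is $S=(S_0,\dots,S_d)$, and $\pi_k=\sum_\ell(4d^2-S_\ell)$. The label determines a *decoded point* $\hat w\in\mathbb R^d$ by
$$\hat w_\ell=(S_0-S_\ell)/(2d).$$

**Lemma A.1.** *If $\mathbf t\le\mathbf t'$, then $\Pi_k(\mathbf t)\le\Pi_k(\mathbf t')$. Equality implies that the labels of tiers $1,\dots,k$ agree.*

*Proof.* We use induction on $k$. If $\Pi_{k-1}$ increases strictly, then so does $\Pi_k$, because $\pi_k<Q$. Otherwise the earlier labels agree, and every $z_g$ in tier $k$ weakly increases. In an odd tier, $C$ then grows and every $S_\ell$ weakly decreases. So in either kind of tier, $\pi_k$ weakly increases, and it stays the same only if the label does. ∎

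### A.2 Requests and the Second Stage

A *node* of round $r$ is any sequence of labels for the first $2r-2$ tiers. The nodes form a finite tree. A child of a node $\nu$ is specified by two labels. These give a decoded point $\hat w$ and the value $s=x_g$ of the even tier. A policy $\mathbf t$ determines a path $\nu_1,\dots,\nu_D$ from the root.

A distribution in our family is indexed by an orthogonal $d\times d$ matrix $O_\nu$ for each node. Write $u_{\nu,1},\dots,u_{\nu,d}$ for its columns, and put $\theta_\nu=-u_{\nu,d}$.

With probability $1-\rho$, a request has a null query and no relevant item. Otherwise it is *active*. An active request has a uniformly random type $(a,\sigma)\in\{1,\dots,d\}\times\{\pm1\}$, and exactly the top item of each group is relevant. Its query is the table $(y_\nu)_\nu$ defined as follows.

- The request is *alive* at the root.
- If it is alive at $\nu$, then $y_\nu=\theta_\nu+\sigma u_{\nu,a}$. Otherwise $y_\nu=0$.
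- It is alive at the child of $\nu$ with values $(\hat w,s)$ exactly when it is alive at $\nu$ and
$$\big|\,\|y_\nu-\hat w\|^2-s\,\big|\le5\Delta. \tag{5}$$

The second stage shows nothing on the null query. On an active query it shows only the top item of each group $g$, with the following probability. Here $r$ is the round of $g$, and $\hat w$ is the decoded point of that round.

- For the group $v$ of an odd tier, the probability is $\psi(x_g-\langle v,y_{\nu_r}\rangle)$, where $\psi(x)$ is $\frac12+x\sqrt d/8$ clipped to $[0,1]$.
- For the group of an even tier, it is one if $x_g\ge\min\{\|y_{\nu_r}-\hat w\|^2,3\}$, and zero otherwise.

A shown item has exposure one. This second stage depends only on the query and on $\mathbf t$. All targets are $U_g^\star=\rho/2=1/M$.

Since $\|y_\nu\|\le2$, the exposure is zero when $z_g=0$ and one when $z_g=W$. In particular, a group with no candidate is not shown. At the maximal thresholds $z_g=W$ and $U_g=2U_g^\star$, so Assumption 3.2 holds. Also $Z_g\le1=MU_g^\star$. A group depends only on itself and on earlier tiers, so $K\le\chi$.

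To check regularity, raise the thresholds of groups other than a group $g$ of tier $k$. If $\Pi_{k-1}$ is unchanged, then by Lemma A.1 so is the exposure of $g$. Otherwise $t_g-W\Pi_{k-1}$ drops by at least $W$. Then either the old exposure was one or the new exposure is zero.

### A.3 Fair and Lean Policies Encode Accurate Estimates

**Lemma A.2.** *Let $\mathbf t$ be fair and lean. In every round $r$, with $\theta=\theta_{\nu_r}$,*
$$\|\hat w-\theta\|\le\eta,\qquad\text{and, if }r<D,\qquad\big|\,s-1-\|\hat w-\theta\|^2\,\big|\le3\Delta. \tag{6}$$

*Proof.* We prove by induction that, in addition, at most a fraction $(r-1)/(d\Delta^2)$ of the types is not alive at $\nu_r$.

Fairness says that the mean exposure of each group over active requests is at least $1/2$. Thus $z_g\ge1$. Leanness says that this mean is below $(1+\varepsilon)/2$ once $t_g$ is lowered by one. Thus $t_g$ is not clipped from above, and lowering it by one lowers $x_g$ by $1/d$.

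*The odd tier.* Let $\xi=\sigma u_{\nu_r,a}$ for a uniform type, and put $\Psi(x)=\mathbb E\,\psi(x-\langle v,\xi\rangle)$. This function is non-decreasing, and $\Psi(0)=1/2$ by symmetry. Since $\mathbb E\langle v,\xi\rangle^2=1/d$, we have $|\langle v,\xi\rangle|\le2/\sqrt d$ with probability at least $3/4$. As $\tau\le2/\sqrt d$, it follows that
$$\Psi(\tau)\ge\tfrac12+\tfrac34\cdot\tfrac{\tau\sqrt d}8>\tfrac12+\varepsilon,\qquad\Psi(-\tau)<\tfrac12-\varepsilon .$$
By the induction hypothesis and (3), the mean exposure of group $v$ is within $\varepsilon/2$ of $\Psi(x_v-\langle v,\theta\rangle)$. Fairness and leanness therefore give
$$-\tau<x_v-\langle v,\theta\rangle<\tau+1/d\le2\tau .$$
Hence $\theta\in C$, and every $w\in C$ has $\langle v,w-\theta\rangle\le3\tau$ for all $v$. By (4), every $w\in C$ is within $72\varepsilon/\sqrt L$ of $\theta$.

Let $w^0$ be the point of $C$ nearest to the origin. Using $w^0\in C$ for the upper bound, and $\langle w,w^0\rangle\ge\|w^0\|^2$ on $C$ for the lower bound,
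$$\|w^0\|^2-2\langle p_\ell,w^0\rangle\le\operatorname{dist}^2(p_\ell,C)\le\|w^0\|^2-2\langle p_\ell,w^0\rangle+d^{-2}.$$
These squared distances are at most $4$, because $\theta\in C$ is a unit vector. So $|\hat w_\ell-w^0_\ell|\le1/d$ for every $\ell$. This gives $\|\hat w-w^0\|\le1/\sqrt d\le\varepsilon/\sqrt L$, which proves the first part of (6).

*The even tier.* Put $s^\ast=1+\|\hat w-\theta\|^2$, so that $s^\ast+2\Delta<3$. An alive type has
$$\|y_{\nu_r}-\hat w\|^2=s^\ast-2\langle\xi,\hat w-\theta\rangle. \tag{7}$$
By Bessel's inequality, at most $1/\Delta^2$ of the $d$ indices have $|\langle\xi,\hat w-\theta\rangle|>\Delta$. So all but a fraction $r/(d\Delta^2)\le\varepsilon/2$ of the types are alive and have (7) within $2\Delta$ of $s^\ast$.

Fairness now forces $s\ge s^\ast-2\Delta$, and leanness forces $s-1/d<s^\ast+2\Delta$. Thus $|s-s^\ast|\le3\Delta$. All of these types pass (5), which completes the induction. ∎

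### A.4 Accurate Estimates Use Up Requests

Consider a log with fewer than $Db$ active requests, whose indices $a$ are distinct and different from $d$. Fix any policy. A request *dies* in round $r<D$ if it is alive at $\nu_r$ but not at $\nu_{r+1}$. Every request alive at $\nu_D$ dies in round $D$. Each request dies once, so some round has fewer than $b$ deaths.

For a node $\nu$, let $R_\nu$ be the reflection across the linear span of the vectors $y_\nu$ of the logged requests alive at $\nu$. It is the identity on this span and minus the identity on its orthogonal complement.

**Lemma A.3.** *If fewer than $b$ requests die in round $r$, then (6) cannot hold for both $\theta=\theta_{\nu_r}$ and $\theta'=R_{\nu_r}\theta$.*

*Proof.* Write the vectors of the $n$ alive requests as $y_i=\theta+\xi_i$ for $i=1,\dots,n$, and put $\xi_0=-\theta$. The vectors $\xi_0,\dots,\xi_n$ are orthonormal. Let $\bar\xi$ be their average, so that $\|\bar\xi\|^2=1/(n+1)$.

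The vector $\bar\xi$ is orthogonal to each $y_i=\xi_i-\xi_0$, while $\theta+\bar\xi$ lies in their span. Hence $\theta'=\theta+2\bar\xi$.

Suppose that (6) holds for both. If $r=D$, then $2\|\bar\xi\|\le2\eta$. This gives $n\ge\eta^{-2}-1\ge b$, a contradiction.

Let $r<D$ and $w=\hat w-\theta$. The second part of (6) gives
$$6\Delta\ge\|\hat w-\theta'\|^2-\|\hat w-\theta\|^2=\frac4{n+1}-4\langle w,\bar\xi\rangle .$$
Therefore
$$\sum_{i=0}^n\langle w,\xi_i\rangle\ge1-\tfrac32\Delta(n+1).$$
By (5), (6) and (7), each surviving request contributes at most $4\Delta$ to this sum. If $n'$ requests die, then by Cauchy–Schwarz they and $\xi_0$ together contribute at most $\eta\sqrt{n'+1}$. Since $\Delta(n+1)\le1/12$ by (3), we get $\eta\sqrt{n'+1}\ge1/2$. Thus $n'\ge(4\eta^2)^{-1}-1\ge b$, again a contradiction. ∎

### A.5 Completing the Proof

Draw the matrices $O_\nu$ independently from Haar measure, and suppose that $m\le Db/(10\rho)$.

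By Markov's inequality, the log has at least $Db$ active requests with probability at most $1/10$. When it has fewer, the probability of a repeated index or of the index $d$ is at most $H^2/d\le1/100$. Condition on a pattern of active requests and types that avoids these events, and on the internal randomness of the rule. The log and the output are now functions of the matrices.

If the rule returns a policy, let $\nu^\ast$ be the node of the first round with fewer than $b$ deaths. This node is determined by the log and the output.

For a fixed node $\nu$, let $\Phi_\nu$ replace $O_\nu$ by $R_\nu O_\nu$ and leave the other matrices unchanged. This map has two properties.

- *It preserves the distribution of the matrices.* The set of requests alive at $\nu$ depends only on the matrices at strict ancestors of $\nu$. Given that set, $R_\nu O_\nu=O_\nu R$ for a fixed reflection $R$, because the vectors $O_\nu^{-1}y_\nu$ depend only on the types. Haar measure is invariant under right multiplication by $R$.
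- *It preserves the log.* The reflection fixes every logged vector $y_\nu$. So it changes no outcome of (5) for a logged request, and no other entry of a logged table.

The event $\{\nu^\ast=\nu\}$ and the output are therefore invariant under $\Phi_\nu$. On this event, Lemmas A.2 and A.3 show that the output cannot be fair and lean both before and after applying $\Phi_\nu$. Hence
$$\Pr(\text{fair and lean},\ \nu^\ast=\nu)\le\tfrac12\Pr(\nu^\ast=\nu).$$
Summing over $\nu$ and removing the conditioning, the average success probability is at most $\frac12+\frac1{10}+\frac1{100}<\frac23$.

A rule that succeeds with probability $2/3$ on the whole family must thus have
$$m>\frac{Db}{10\rho}=\frac{D\,L\,M}{160\cdot73^2\,\varepsilon^2}\ge c_0\,\frac{\chi M\ln B}{\varepsilon^2},$$
after decreasing $c_0$ if necessary. ∎

## B Proof of Proposition 4.8

Number the groups $0,\dots,G-1$. Let $\rho=2/M\le1/G$, and let all propensities be one. A request belongs to each group with probability $\rho$, and to at most one group. The top item of that group is its only relevant item. For $g\ge1$, the second stage always shows the top item of $g$ when $t_g\ge1$.

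Let $\mathcal S=\{1,\dots,T\}^{G-1}$. The family is indexed by $\mathbf s\in\mathcal S$. The query of a request of group $0$ is a function $q:\mathcal S\to\{0,1\}$ with independent values. They are $\mathrm{Bernoulli}(1/2)$, except that $q(\mathbf s)$ is $\mathrm{Bernoulli}((1+3\varepsilon)/2)$. All other queries are null. The top item of group $0$ is shown exactly when $t_0\ge1$, the vector $(t_1,\dots,t_{G-1})$ lies in $\mathcal S$, and $q$ equals one there.

Set $U_g^\star=\rho(1+\varepsilon)/2$, so that $Z_g\le1\le MU_g^\star$. The policy $(1,\mathbf s)$ satisfies Assumption 3.2, because $(1+\varepsilon)^2\le1+3\varepsilon\le2$. Every fair policy has $(t_1,\dots,t_{G-1})=\mathbf s$, so returning one identifies $\mathbf s$.

One request has Kullback–Leibler divergence at most $9\rho\varepsilon^2$ from the distribution in which all values of $q$ are unbiased. Fano's inequality gives
$$\frac23\le\frac{9m\rho\varepsilon^2+\ln2}{(G-1)\ln T},$$
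which rearranges to the claim. ∎
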